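# Resilient Consensus under Adversarial Spreading Processes with Any Reproduction Number: Sharp Degree and Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that seek consensus by a mean subsequence reduced (MSR) algorithm while a susceptible-infected-recovered (SIR) epidemic makes some of them broadcast arbitrary values. For noncomplete graphs on $n$ agents, Wang, Ishii, Bonnet and Défago guarantee resilient consensus when the reproduction number satisfies $R_0<2$ and all degrees exceed a bound above $n/2$. We obtain weaker degree conditions for every $R_0>1$, provided that the initial infection and the heterogeneity are not too large. Under local homogeneity, which is an assumption of their model, bounded degrees suffice. If each agent keeps a fraction at least $\rho\in(0,1)$ of its data, the second singular value $\sigma$ of the averaging matrix need only satisfy $\sigma<\rho$, and this threshold cannot be raised.

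We then seek agreement before the epidemic ends. If no neighborhood contains more malicious agents than its pruning number, then $\sigma\le\rho^{3/2}$ suffices even against mobile adversaries that never disappear. The optimal threshold for this property over directed graphs is $(2+o(1))\rho^{3/2}$ as $\rho\to0$. With equal weights and $\sigma\le\rho^{3/2}/3$, undirected networks attain relative accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ rounds.

## 1 Introduction

When faults spread through a network like a disease, the number of unreliable agents rises and falls, and their identities change. Healthy agents can protect themselves by discarding extreme data, but doing so weakens the connectivity on which agreement depends.

Wang, Ishii, Bonnet and Défago [1] modeled this tradeoff by coupling an SIR process with an MSR algorithm. Local policy makers announce how far contacts should be reduced, and the agents set their pruning numbers accordingly. The main results there, Theorems 5.1 and 5.2, assume $R_0\in(1,2)$ and require
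$$d_{\min}>\Big(\frac32-b^*\Big)n\qquad\text{and}\qquad d_{\min}>\Big(\frac32+2\bar w-\frac1{R_0}\Big)n$$
for the static and the dynamic policy, respectively. Here $b^*$ is the largest admissible static reduction parameter and $\bar w$ bounds the heterogeneity of the infection. In this paper, we show that neither a weak epidemic nor, under local homogeneity, a dense network is needed.

*Related works:* The analysis in [1] rests on the condition $d_{\min}\ge n/2+2F+1$ of [2] for $F$ mobile malicious agents. For fixed adversaries, the basic graph conditions are those of [3], [4]. With at most $F$ adversaries around each regular agent, the standard sufficient condition is $(2F+1)$-robustness. By Stiebitz's theorem [5], an undirected $d$-regular graph splits into two parts so that each node has at most $\lfloor d/2\rfloor+1$ neighbors across. On such graphs, that condition therefore forces $F\le d/4$.

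Algebraic connectivity above $2F$ implies $(F+1)$-robustness [6], and this is the closest precursor of our condition $\sigma<\rho$. Spectral conditions for robust gossip are given in [7]. The adversaries there are fixed but may send different values to different neighbors, and their share is below one third even on complete graphs.

We borrow several ideas. The shrinking level sets in Section 4 come from [2], [3]. The fact that small sets die out on expanders is familiar from majority dynamics [8], [9]. Proposition 5.2 is in the spirit of almost-everywhere agreement [10]. Our static peak bound discretizes the classical invariant of [11]; see [12] for peaks under feedback in continuous time.

*Contributions:* There are three main results.

First, we treat every $R_0>1$, under explicit bounds on the initial infection and on $\bar w$. Up to rounding, the static degree bound becomes $(1-b^*/2)n$. For a small initial infection, the dynamic one becomes at most $\max\{1/2+\bar w,\,1-1/R_0\}\,n$. Under local homogeneity, both can be replaced by spectral conditions that allow bounded degrees.

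Second, assuming that the pruning numbers cover the infection in every neighborhood, we find the spectral threshold for consensus against persistent mobile adversaries, including its leading constant as $\rho\to0$. In particular, there are arbitrarily large $d$-regular graphs that tolerate $d/2-O(d^{2/3})$ mobile malicious agents per neighborhood, beyond the limit $d/4$ above. Our local bound is also imposed on the neighborhoods of malicious agents.

Third, for equal weights and a constant-factor stronger spectral condition, we prove a geometric convergence rate that depends neither on $n$ nor on the duration of the epidemic.

*Outline:* Section 2 describes the model, and Section 3 gives the algorithm and the policies. Section 4 treats arbitrary reproduction numbers, and Section 5 treats consensus during the outbreak. Section 6 evaluates the bounds, and Section 7 concludes.

## 2 Problem Formulation

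### 2.1 Preliminaries on Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ nodes without self-loops. Node $i$ has in-neighbor set $\mathcal N_i$ and in-degree $d_i$. Put $d_{\min}=\min_i d_i$, $\mathcal N_i^+=\mathcal N_i\cup\{i\}$ and $n_i=d_i+1$. We write $(a)_+=\max\{a,0\}$.

The averaging matrix $P$ has $P_{ij}=1/n_i$ for $j\in\mathcal N_i^+$ and zeros elsewhere. Thus $P1_A(i)$ is the fraction of $\mathcal N_i^+$ that lies in the set $A$.

If $\mathcal G$ is strongly connected, $P$ has a unique stationary distribution $\pi$, with least entry $\pi_{\min}>0$. Write $\pi(f)=\sum_i\pi_if_i$, $\pi(A)=\pi(1_A)$ and $\|f\|^2=\pi(f^2)$. The *second singular value* $\sigma$ is the least number such that
$$\|Pf-\pi(f)\|\le\sigma\|f-\pi(f)\|\quad\text{for all }f\in\mathbb R^n.\tag{1}$$
Every hypothesis on $\sigma$ below includes strong connectivity. For undirected graphs, $\pi_i$ is proportional to $n_i$, so $\pi_{\min}\ge n^{-2}$.

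Friedman [13] proved the following for fixed $d\ge3$ and $\epsilon>0$. With probability tending to one, all adjacency eigenvalues of a random $d$-regular graph, except the largest, have modulus at most $2\sqrt{d-1}+\epsilon$. Hence, for all large $n$ with $nd$ even, there are undirected $d$-regular graphs with
$$\sigma\le\frac{2\sqrt d+1}{d+1}<\frac3{\sqrt d}.\tag{2}$$

### 2.2 The Epidemic Layer

As in [1], the susceptible and infectious fractions obey
$$\begin{aligned}S(k+1)&=S(k)-b(k)\beta S(k)I(k)\Delta T,\\ I(k+1)&=I(k)+b(k)\beta S(k)I(k)\Delta T-\gamma I(k)\Delta T,\end{aligned}\tag{3}$$
where $b(k)\in[0,1]$ is the transmission reduction parameter. We assume throughout that $R_0=\beta/\gamma>1$, $\beta\Delta T<1$, $S(0),I(0)>0$ and $S(0)+I(0)\le1$. Then $S$ and $I$ stay positive and $S+I$ decreases. Moreover, $\gamma\Delta T\sum_kI(k)\le1$, so $I(k)\to0$.

### 2.3 The Agent Layer

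The set $\mathcal I(k)$ of infectious agents satisfies $|\mathcal I(k)|\le nI(k)$. It is therefore empty from some time $K$ on. All other agents are called *regular*. As in [1], a newly cured agent counts as infectious until it has updated its value.

The agents are divided into subgroups $\mathcal V_1,\dots,\mathcal V_m$. Let $I_s(k)$ be the fraction of infectious agents in $\bigcup_{i\in\mathcal V_s}\mathcal N_i^+$. The heterogeneity, including rounding errors, is bounded by
$$|I_s(k)-I(k)|\le\bar w.\tag{4}$$
The policy maker of subgroup $s$ announces $b_s(k)$, and $b(k)$ lies between the smallest and the largest announcement.

The *local homogeneity* assumption of [1] is
$$|\mathcal N_i^+\cap\mathcal I(k)|\le n_iI_s(k),\qquad i\in\mathcal V_s.\tag{5}$$
It is automatic when the subgroups are singletons, and we use it only where stated. Unlike [1], we count agent $i$ in its own neighborhood, since a cured agent may itself hold a corrupted value.

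## 3 Resilient Consensus in the Agent Layer

### 3.1 The Algorithm

In round $k$, each agent sends one value $x_i(k)$ to all of its out-neighbors. This value is arbitrary if $i\in\mathcal I(k)$. Every agent $i\notin\mathcal I(k+1)$ obtains $x_i(k+1)$ from the modified MSR algorithm of [1], [2].

**Algorithm 3.1.** Given an integer pruning number $0\le F_i(k)\le d_i/2$, agent $i$ does the following.

1. Sort the values $x_j(k)$, $j\in\mathcal N_i^+$.
2. Delete the $F_i(k)$ largest and the $F_i(k)$ smallest.
3. Output a convex combination of the retained values.

As in [2], every retained value has weight at least a constant $\alpha>0$. We may assume $\alpha\le1/\max_in_i$.

**Definition 3.1.** Let $\mathcal B$ be the smallest interval containing the initial values of the regular agents. *Resilient consensus* means that, for all initial values and all admissible infectious sets and behaviors,

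1. (safety) all regular values lie in $\mathcal B$ at all times, and
2. (consensus) the largest difference between regular values tends to zero.

Two properties of the pruning numbers will be used. The *covering condition* is
$$|\mathcal N_i^+\cap\mathcal I(k)|\le F_i(k)\le d_i/2\quad\text{for all }i\in\mathcal V,\ k\ge0.\tag{6}$$
The *retention condition* at time $k$, with parameter $\rho\in(0,1]$, is
$$F_i(k)\le\theta n_i\quad\text{for all }i\in\mathcal V,\qquad\text{where }\theta=\frac{1-\rho}2.\tag{7}$$
It says that each agent keeps at least a fraction $\rho$ of its data.

For every agent $i$, let $y_i(k+1)$ be the output of Algorithm 3.1 in round $k$. For $i\in\mathcal I(k+1)$ this output is fictitious, and we compute it with equal weights. Let $y_i(0)$ be the point of $\mathcal B$ nearest to $x_i(0)$. Then $x(k)$ and $y(k)$ agree outside $\mathcal I(k)$. Put
$$D(k)=\max_iy_i(k)-\min_iy_i(k).$$

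**Lemma 3.1.** *Under (6), all values retained in round $k$ lie in $[\min_iy_i(k),\max_iy_i(k)]$. These intervals are nested, and safety holds.*

*Proof:* Only infectious agents can send values outside this interval. Agent $i$ sees at most $F_i(k)$ of them, so it deletes all such values. The interval at time $0$ is $\mathcal B$. □

### 3.2 Infectious Peaks

For $b\in(0,1]$, define
$$r(b)=\frac{-\ln(1-b\beta\Delta T)}{\gamma\Delta T},\qquad I_{\max}(b)=I(0)+\max_{0<s\le S(0)}\Big\{S(0)-s+\frac1{r(b)}\ln\frac s{S(0)}\Big\}.$$
Also let
$$c=\frac{3-\sqrt{1+8/R_0}}4,\qquad I_{\rm dyn}=\max\{I(0),c\}.$$
The number $c\in(0,1/2)$ solves $(1-c)(1-2c)=1/R_0$. In particular, $2c<1-1/R_0$.

**Lemma 3.2.** *(a) If $b(k)\le b_0\in(0,1]$ for all $k$, then $I(k)\le I_{\max}(b_0)$ for all $k$.*

*(b) If $b(k)\le(1-2I(k))_+$ for all $k$, then $I(k)\le I_{\rm dyn}$ for all $k$.*

*Proof:* Write $I=I(k)$.

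(a) By convexity,
$$-\ln(1-b(k)\beta\Delta T\,I)\le-I\ln(1-b_0\beta\Delta T)=r(b_0)\gamma\Delta T\,I.$$
Hence $S+I-(\ln S)/r(b_0)$ is nonincreasing along (3). Since $0<S(k)\le S(0)$, the bound follows.

(b) From $S(k)\le1-I$, we get
$$I(k+1)-I\le\beta\Delta T\,I\,\big[(1-I)(1-2I)_+-1/R_0\big].$$
If $I\ge c$, the right side is nonpositive. If $I<c$, the bracket equals $(c-I)(3-2I-2c)$, and $I(3-2I-2c)\le I(3-4I)<1$. Thus $I(k+1)\le c$. □

The function $I_{\max}$ is continuous and nondecreasing, and it equals $I(0)$ when $r(b)\le1$. If $I(0)+\bar w<1/2$, there is therefore a unique $b^*\in(0,1)$ with
$$2\big(I_{\max}(b^*)+\bar w\big)=1-b^*.\tag{8}$$
This is the equation of [1] without the approximations $\Delta T\approx0$ and $S(0)\approx1$. Since $r(1/(2R_0))\le1$, we have
$$b^*\ge\min\{1/(2R_0),\ 1-2I(0)-2\bar w\}.\tag{9}$$

### 3.3 Control Policies

The *static policy* announces a constant $b_s(k)=b_0\in(0,b^*]$. The *dynamic policy* announces $b_s(k)=(1-2I_s(k)-2\bar w)_+$. This is the least restrictive choice allowed in [1], truncated at zero. Agent $i\in\mathcal V_s$ then uses
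$$F_i(k)=\min\Big\{\Big\lfloor\frac{(1-b_s(k))\,m_i}2\Big\rfloor,\ \Big\lfloor\frac{d_i}2\Big\rfloor\Big\}.\tag{10}$$
We call $m_i=n$ the *global rule* and $m_i=n_i$ the *local rule*. The theorems of [1] for noncomplete graphs use pruning proportional to $n$. Pruning proportional to the degree is examined there only by simulation on such graphs.

## 4 Resiliency Results for Arbitrary Reproduction Numbers

Assume (6), and fix a time $k_0$ with $D(k_0)>0$. Rescale the values so that $\min_iy_i(k_0)=0$ and $\max_iy_i(k_0)=1$. For $t\ge0$, set
$$X_t=\{i:y_i(k_0+t)>1-\alpha^t/2\},\qquad Y_t=\{i:y_i(k_0+t)<\alpha^t/2\}.$$
Define $\tilde X_t$ and $\tilde Y_t$ in the same way with $x$ in place of $y$. Then $X_t\cap Y_t=\tilde X_t\cap\tilde Y_t=\varnothing$. If $X_t$ or $Y_t$ is empty for some $t\le L$, Lemma 3.1 gives
$$D(k_0+L)\le(1-\alpha^L/2)\,D(k_0).\tag{11}$$
We measure the two sets jointly through the function $H(u,v)=uv/(u+v)$.

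**Lemma 4.1.** *(a) If $i\in X_{t+1}$, then at most $F_i(k_0+t)$ members of $\mathcal N_i^+$ lie outside $\tilde X_t$. If (7) holds at time $k_0+t$, then also*
$$P1_{\tilde X_t}(i)\ge1-\theta,\qquad P1_{X_t}(i)\ge\rho.$$
*The same statements hold for $Y$.*

*(b) Suppose that $\mathcal G$ is strongly connected, (7) holds at time $k_0+t$, and $X_{t+1},Y_{t+1}\ne\varnothing$. Then*
$$H\big(\pi(X_{t+1}),\pi(Y_{t+1})\big)\le\frac{\sigma^2}{\rho^2}\,H\big(\pi(\tilde X_t),\pi(\tilde Y_t)\big).$$

*Proof:* (a) All retained values are at most $1$. If one of them were at most $1-\alpha^t/2$, the output would be at most $1-\alpha^{t+1}/2$. So only the $F_i(k_0+t)$ smallest values can come from outside $\tilde X_t$. This gives the first inequality. The second follows from $\tilde X_t\subset X_t\cup\mathcal I(k_0+t)$, (6) and (7).

(b) Let $u=\pi(\tilde X_t)$ and $v=\pi(\tilde Y_t)$, which are positive by (a). Let $f$ be $1$ on $\tilde X_t$, $0$ on $\tilde Y_t$, and $u/(u+v)$ elsewhere. Its mean is $\mu=u/(u+v)$, and its variance is $H(u,v)$.

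By (a), $Pf\ge1-\theta$ on $X_{t+1}$ and $Pf\le\theta$ on $Y_{t+1}$. Hence (1) yields
$$\sigma^2H(u,v)\ge\pi(X_{t+1})(1-\theta-\mu)_+^2+\pi(Y_{t+1})(\mu-\theta)_+^2.$$
The two positive parts sum to at least $\rho$. By the Cauchy–Schwarz inequality, the right side is at least $\rho^2H(\pi(X_{t+1}),\pi(Y_{t+1}))$. □

**Proposition 4.1.** *Under the SIR model and (6), Algorithm 3.1 reaches resilient consensus in each of the following cases.*

*(a) For some integer $F$, we have $\max_iF_i(k)\le F$ for all large $k$, and $d_{\min}\ge\lfloor n/2\rfloor+F$.*

*(b) Condition (7) holds for all large $k$, and $\sigma<\rho$.*

*Proof:* It suffices to obtain (11) for all large $k_0$ with a fixed $L$.

(a) If $i\in X_1$, then $|\tilde X_0|\ge n_i-F>n/2$ by Lemma 4.1(a). The same holds for $Y$. Since $\tilde X_0$ and $\tilde Y_0$ are disjoint, $X_1$ or $Y_1$ is empty.

(b) For $k_0\ge K$, we have $\tilde X_t=X_t$ and $\tilde Y_t=Y_t$. As long as both sets are nonempty, Lemma 4.1(b) gives
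$$\pi_{\min}/2\le H(\pi(X_t),\pi(Y_t))\le(\sigma/\rho)^{2t}/4.$$
This bounds $t$ independently of $k_0$. □

Both main theorems of [1] are derived from the inequalities $|\mathcal I(k)|\le F_i(k)$ and $d_{\min}>n/2+2\max_iF_i(k)$. They are thus contained in case (a).

### 4.1 Protocol for the Static Policy

**Theorem 4.1.** *Let $R_0>1$, $I(0)+\bar w<1/2$ and $b_0\in(0,b^*]$. Under the static policy, Algorithm 3.1 reaches resilient consensus in each of the following cases.*

*(a) The global rule is used, and $d_{\min}\ge\lfloor n/2\rfloor+\lfloor(1-b_0)n/2\rfloor$.*

*(b) The local rule is used, (5) holds, and $\sigma<b_0$.*

*Proof:* By Lemma 3.2(a) and (8), $I(k)+\bar w\le(1-b_0)/2$ for all $k$.

(a) Put $F=\lfloor(1-b_0)n/2\rfloor$. Then $|\mathcal I(k)|\le F$ and $d_{\min}\ge2F$. So $F_i(k)=F$, condition (6) holds, and Proposition 4.1(a) applies.

(b) By (4) and (5), $|\mathcal N_i^+\cap\mathcal I(k)|\le\lfloor(1-b_0)n_i/2\rfloor$. This integer is below $n_i/2$, hence at most $d_i/2$, and so it equals $F_i(k)$. Thus (6) and (7) hold with $\rho=b_0$, and Proposition 4.1(b) applies. □

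By (2), case (b) covers arbitrarily large graphs of any fixed degree $d\ge9/b_0^2$. By (9), for $b_0=b^*$ and fixed $I(0)$ and $\bar w$, degree $O(R_0^2)$ is enough.

### 4.2 Protocol for the Dynamic Policy

**Theorem 4.2.** *Let $R_0>1$, $I(0)<1/2$ and $\bar w<1/2$. Under the dynamic policy, Algorithm 3.1 reaches resilient consensus in each of the following cases.*

*(a) The global rule is used, and $d_{\min}\ge\max\{2\lfloor nI_{\rm dyn}\rfloor,\ \lfloor n/2\rfloor+\lfloor\bar wn\rfloor\}$.*

*(b) The local rule is used, (5) holds, $I_{\rm dyn}+\bar w<1/2$, and $\sigma<1-2\bar w$.*

*Proof:* By (4), $b(k)\le(1-2I(k))_+$. Lemma 3.2(b) then gives $I(k)\le I_{\rm dyn}<1/2$. Note that
$$(1-b_s(k))/2=\min\{1/2,\ I_s(k)+\bar w\}.$$
This quantity is at least $I(k)$, and it equals $\bar w$ for $k\ge K$.

(a) The integer $|\mathcal I(k)|$ is at most each of the two terms in (10), so (6) holds. For $k\ge K$, we have $F_i(k)\le\lfloor\bar wn\rfloor$. Apply Proposition 4.1(a).

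(b) Here $I_s(k)\le I_{\rm dyn}+\bar w<1/2$. By (5), the integer $|\mathcal N_i^+\cap\mathcal I(k)|$ is at most each term in (10), so (6) holds. For $k\ge K$, condition (7) holds with $\rho=1-2\bar w$. Apply Proposition 4.1(b). □

### 4.3 Discussion of Sharpness

**Proposition 4.2.** *Let $1\le F<\lfloor n/2\rfloor$. There is a graph with $d_{\min}=\lfloor n/2\rfloor+F-1$ on which resilient consensus fails whenever all pruning numbers are at least $F$. For even $n$, it can be chosen undirected and regular, with*
$$\sigma=1-\frac{2F}{n_i}=\frac{n-2F}{n+2F}.$$

*Proof:* Take two cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and give each node $F$ in-neighbors in the other clique. Start the cliques at $0$ and $1$, and let infectious agents send the value of their own clique. All values from the other clique are deleted, so no state ever changes.

For $n=2h$, join the cliques by an $F$-regular bipartite graph with biadjacency matrix $C$. With $E$ the all-ones matrix,
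$$(h+F)P=\begin{pmatrix}E&C\\C^{\mathsf T}&E\end{pmatrix}.$$
On vectors constant on each clique, this matrix has eigenvalues $h\pm F$. On vectors summing to zero on each clique, $E$ vanishes and $C$ acts as $C-E$, whose norm is $h-F$. Hence $\sigma=(h-F)/(h+F)$. □

This graph has $d_{\min}\ge2F$, so the cap in (10) never reduces a pruning number below $F$. For $F$ in the stated range, neither the bound in Theorem 4.1(a) nor the second term in Theorem 4.2(a) can be lowered by one. The ratio $(n-2F)/(n+2F)$ takes every rational value in $(0,1)$, so the spectral thresholds $b_0$ and $1-2\bar w$ cannot be raised.

The first term in Theorem 4.2(a) serves only to ensure $d_{\min}\ge2\max_k|\mathcal I(k)|$. This inequality is needed when the infection can be placed freely. If $1\le d_i<2|\mathcal I(k)|$, then more than $d_i/2$ neighbors of a regular agent $i$ can send a very large value, and one copy survives the pruning.

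## 5 Resiliency Results during the Outbreak

Proposition 4.1(b) guarantees progress only after the infection has disappeared. We now drop the SIR dynamics and allow any sequence of infectious sets satisfying (6). The adversaries may move in every round and remain forever.

### 5.1 The Spectral Threshold

**Theorem 5.1.** *Let $\rho\in(0,1)$, and let (6) and (7) hold at all times. Suppose that $\sigma<\rho$ and*
$$\min\{2(1-\rho)^2,1\}\,\sigma^2<4(\rho-\sigma)(\rho^2-\sigma^2).\tag{12}$$
*Then there is an integer $L\le C\ln(1/\pi_{\min})$, where $C$ depends only on $\sigma$ and $\rho$, such that*
$$D(k+L)\le(1-\alpha^L/2)D(k)\quad\text{for all }k\ge0.$$
*In particular, Algorithm 3.1 reaches resilient consensus.*

*The conditions on $\sigma$ hold whenever $\sigma\le\rho^{3/2}$. For each fixed $\lambda<2$, they also hold whenever $\sigma\le\lambda\rho^{3/2}$ and $\rho$ is sufficiently small.*

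*Proof:* We first show that one of the level sets becomes small, and then that a small level set vanishes. Define
$$p_0=\frac{\rho-\sigma}{1-\sigma},\qquad\kappa(p)=\min\Big\{\frac{\theta(1-p)}p,\ \frac1{4p}\Big\}.$$
Substitution gives
$$\kappa(p_0)\le\frac{\min\{2(1-\rho)^2,1\}}{4(\rho-\sigma)}.$$
So (12) implies $\sigma^2(1+\kappa(p_0))<\rho^2$. By continuity, we can fix $p\in(0,p_0)$ such that
$$q_1:=\frac{\sigma^2}{\rho^2}(1+\kappa(p))<1.$$
Since $p<p_0\le\rho$, we also have
$$q_2:=\Big(\frac{\sigma(1-p)}{\rho-p}\Big)^2<1.$$
Fix any $k_0$ with $D(k_0)>0$, and write $\xi_t=\pi(X_t)$ and $\eta_t=\pi(Y_t)$.

*Step 1: One level set becomes small.* Suppose that both sets have mass at least $p$ at times $t$ and $t+1$. Drop the index $t$, and assume $\xi\le\eta$ by symmetry. With $u=\pi(\tilde X_t)$ and $v=\pi(\tilde Y_t)$, we claim that
$$H(u,v)\le(1+\kappa(p))H(\xi,\eta).\tag{13}$$

The current infectious set $\mathcal I$ satisfies $\pi(\mathcal I)=\pi(P1_{\mathcal I})\le\theta$. An infectious agent sends a single value, so it belongs to at most one of $\tilde X_t$ and $\tilde Y_t$. Hence
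$$u\le\xi+h_1,\qquad v\le\eta+h_2,\qquad h_1,h_2\ge0,\qquad h_1+h_2\le\theta.$$
The function $H$ is increasing and concave. Its larger partial derivative at $(\xi,\eta)$ is $\eta^2/(\xi+\eta)^2$. Using $\xi+\eta\le1$, we get
$$\frac{H(u,v)}{H(\xi,\eta)}\le1+\frac{\theta\eta}{\xi(\xi+\eta)}\le1+\frac{\theta(1-\xi)}\xi.$$

For the other term of $\kappa$, use $4H(u,v)\le u+v\le\min\{1,\xi+\eta+1/2\}$. If $\eta\ge1/4$, then
$$\frac{4H(u,v)}{H(\xi,\eta)}\le\frac1\xi+\frac1\eta\le4+\frac1\xi.$$
If $\eta<1/4$, the same ratio is at most
$$\Big(\frac1\xi+\frac1\eta\Big)\Big(\xi+\eta+\frac12\Big)=4+\frac1\xi+\frac{(\eta-\xi)(\eta-\xi-1/2)}{\xi\eta}\le4+\frac1\xi.$$
Since $\xi\ge p$, these bounds prove (13).

By (13) and Lemma 4.1(b), if both masses are at least $p$ at times $0,\dots,t$, then
$$p/2\le H(\xi_t,\eta_t)\le q_1^t/4.$$
So one mass falls below $p$ within a number of rounds that depends only on $\sigma$ and $\rho$.

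*Step 2: A small level set vanishes.* Suppose that $0<\xi_t<p$; the case of $\eta_t$ is symmetric. The function $P1_{X_t}$ has mean $\xi_t<\rho$ and variance $V\le\sigma^2\xi_t(1-\xi_t)$. By Lemma 4.1(a), it is at least $\rho$ on $X_{t+1}$. Cantelli's inequality gives $\xi_{t+1}\le V/(V+(\rho-\xi_t)^2)$, and hence
$$\frac{\xi_{t+1}}{1-\xi_{t+1}}\le\Big(\frac{\sigma(1-\xi_t)}{\rho-\xi_t}\Big)^2\frac{\xi_t}{1-\xi_t}\le q_2\,\frac{\xi_t}{1-\xi_t}.$$
The last step holds because $(1-\xi)/(\rho-\xi)$ increases with $\xi$. Thus the mass stays below $p$ and decays geometrically. After $O(\ln(1/\pi_{\min}))$ further rounds, it is below $\pi_{\min}$, so the set is empty. This proves (11).

*Step 3: The explicit conditions.* On $0\le\sigma\le\rho$, the left side of (12) increases with $\sigma$ and the right side decreases. At $\sigma=\rho^{3/2}$, the left side is at most $2(1-\rho)^2\rho^3$, and the right side equals $4(1-\sqrt\rho)(1-\rho)\rho^3$. The ratio of these two quantities is $(1+\sqrt\rho)/2<1$. At $\sigma=\lambda\rho^{3/2}$, the left side is at most $\lambda^2\rho^3$, while the right side is $(4-o(1))\rho^3$ as $\rho\to0$. □

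For $d>9$, the graphs in (2) allow $\rho=(9/d)^{1/3}$. They therefore tolerate
$$F=\lfloor(1-\rho)(d+1)/2\rfloor=d/2-O(d^{2/3})$$
mobile malicious agents in every set $\mathcal N_i^+$.

The next result shows that the exponent $3/2$ and the constant $2$ are both optimal as $\rho\to0$.

**Proposition 5.1.** *For every rational $\rho\in(0,1/3)$, there are a strongly connected directed graph with*
$$\sigma=\frac{2\rho^{3/2}}{\sqrt{1-4\rho^2}}$$
*and a set $Z$ with the following property. For $F_i=\theta n_i$ and $\mathcal I(k)\equiv Z$, conditions (6) and (7) hold, but the adversaries can keep two groups of regular agents at the values $0$ and $1$ forever.*

*Proof:* Consider the positive stochastic matrix
$$Q=\begin{pmatrix}1-\theta&\rho&\theta-\rho\\ \theta&\rho&\theta\\ 1-\theta&\rho&\theta-\rho\end{pmatrix}.$$
Its stationary distribution is
$$\nu=\Big(\frac{(1-\rho)(1+2\rho)}2,\ \rho,\ \frac{(1-\rho)(1-2\rho)}2\Big).$$
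For $g\in\mathbb R^3$, the first and third entries of $Qg$ are equal, and the second exceeds them by $\rho(g_3-g_1)$. So $Qg$ has variance $\rho^3(1-\rho)(g_3-g_1)^2$ under $\nu$. The least variance of $g$ subject to $g_3-g_1=1$ is $H(\nu_1,\nu_3)=(1-\rho)(1-4\rho^2)/4$. Thus the second singular value of $Q$ is $\sigma_Q=2\rho^{3/2}/\sqrt{1-4\rho^2}$.

Choose a positive integer $M$ such that $MQ$ has integer entries, and an odd prime $q>\max\{M,\sigma_Q^{-2}\}$. Let $\mathcal V=\{1,2,3\}\times\mathbb F_q^2$ and
$$\mathcal N^+_{(a,z)}=\big\{(a',\,z+(t,t^2+j)):\ a'\in\{1,2,3\},\ t\in\mathbb F_q,\ j=0,\dots,MQ_{aa'}-1\big\}.$$
This set contains $(a,z)$ and has $Mq$ elements, of which a fraction $Q_{aa'}$ lies in class $a'$. The graph is strongly connected, since $Q$ is positive and $(1,1)$, $(-1,1)$ generate $\mathbb F_q^2$. Its stationary distribution is $\pi_{(a,z)}=\nu_a/q^2$.

For each additive character $\chi$ of $\mathbb F_q^2$, the functions $g(a)\chi(z)$ form an invariant subspace of $P$. These subspaces are orthogonal and span all functions. For the trivial character, $P$ acts as $Q$.

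For any other character, the quadratic Gauss sum bound gives $|\sum_t\chi(t,t^2)|\le\sqrt q$. So $P$ acts by a matrix whose entries have modulus at most $Q_{aa'}/\sqrt q$. As $Q$ has norm one on $L^2(\nu)$, this matrix has norm at most $q^{-1/2}<\sigma_Q$. Hence $\sigma=\sigma_Q$.

Let $Z$ be class 3. It occupies at most a fraction $\theta$ of each neighborhood, so (6) and (7) hold. Start class 1 at $0$ and class 2 at $1$, and let $Z$ send $1$. Each regular agent sees exactly $\theta n_i$ values different from its own and deletes all of them. □

### 5.2 A Rate Independent of the Network Size

**Theorem 5.2.** *Let (6) and (7) hold at all times, and let each agent give equal weights to its retained values. If $\sigma\le\rho^{3/2}/3$, then safety holds and*
$$D(k)\le\pi_{\min}^{-1/2}\Big(\frac{11}{12}\Big)^kD(0)\quad\text{for all }k\ge0.$$
*On an undirected graph, $D(k)\le\varepsilon D(0)$ thus holds after $O(\log(n/\varepsilon))$ rounds, for any $\varepsilon\in(0,1)$.*

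*Proof:* Safety follows from Lemma 3.1. For the rate, we track an interval together with the mean-square distance of the values from it.

Fix $k$, and write $x=x(k)$, $y=y(k)$ and $y'=y(k+1)$. Let $J$ be a closed interval of length $\ell$, and put $e=\rho^{-1/2}\|\operatorname{dist}(y,J)\|$, with distances taken entrywise. We construct an interval $J'$ whose corresponding quantities for $y'$ satisfy
$$\ell'\le\ell/2+e,\qquad e'\le(\ell+3e)/6.\tag{14}$$

*Step 1: The tails.* Enlarge $J$ by $e/2$ on each side to obtain $[u,v]$, so that $v-u=\ell+e$. Put $z^+=(y-v)_+$, $z^-=(u-y)_+$ and
$$z=z^++z^-=(\operatorname{dist}(y,J)-e/2)_+.$$
For $e>0$, we have $(s-e/2)_+\le s^2/(2e)$ for all $s$. Therefore
$$\pi(z)\le\rho e/2,\qquad\|z^+\|^2+\|z^-\|^2=\|z\|^2\le e^2.\tag{15}$$
For $e=0$, these bounds hold because $z=0$.

Let $\theta_i=F_i(k)/n_i$ and
$$\phi_i(s)=\min\Big\{1,\ \frac{(s-\theta_i)_+}{1-2\theta_i}\Big\}.$$
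This function is nondecreasing and $(1/\rho)$-Lipschitz, with $\phi_i(1/2)=1/2$. For $A_\tau=\{j:x_j>\tau\}$, the fraction of the values retained by $i$ that exceed $\tau$ is $\phi_i(P1_{A_\tau}(i))$. Hence
$$y_i'=u+\int_u^v\phi_i(P1_{A_\tau}(i))\,d\tau+r_i^+-r_i^-,\tag{16}$$
where $r_i^+$ and $r_i^-$ are the averages of $(x_j-v)_+$ and $(u-x_j)_+$ over the retained values.

By (6), $P1_{A_\tau}(i)\le\theta_i+P1_{\{y>\tau\}}(i)$. It follows that
$$0\le r_i^+=\int_v^\infty\phi_i(P1_{A_\tau}(i))\,d\tau\le\frac{Pz^+(i)}\rho.$$
Symmetrically, $0\le r_i^-\le Pz^-(i)/\rho$.

*Step 2: The central part.* Put $\mu_i=u+\int_u^v\phi_i(\pi(A_\tau))\,d\tau$. For each $\tau$, the integrand lies in $[0,1/2]$ for all $i$ or in $[1/2,1]$ for all $i$. So all the $\mu_i$ lie in one interval $[\mu,\mu+(v-u)/2]$.

The sum of the first two terms of (16) differs from $\mu_i$ by at most $G_i/\rho$, where
$$G_i=\int_u^v|P1_{A_\tau}(i)-\pi(A_\tau)|\,d\tau.$$
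Indicator functions have variance at most $1/4$. By (1) and Minkowski's inequality, $\|G\|\le\sigma(v-u)/2$.

*Step 3: The new interval.* Take
$$J'=\Big[\mu-\frac{\pi(z^-)}\rho,\ \ \mu+\frac{v-u}2+\frac{\pi(z^+)}\rho\Big].$$
By (15), $\ell'\le(\ell+e)/2+e/2$. By Steps 1 and 2,
$$\rho\operatorname{dist}(y_i',J')\le G_i+\max\big\{|Pz^+(i)-\pi(z^+)|,\ |Pz^-(i)-\pi(z^-)|\big\}.$$
By (1) and (15), the maximum on the right has norm at most $\sigma e$. Thus $\rho^{3/2}e'\le\sigma(\ell+3e)/2$, which proves (14).

From (14),
$$2\ell'+5e'\le\tfrac{11}6\ell+\tfrac92e\le\tfrac{11}{12}(2\ell+5e).$$
At time $0$, take $J=\mathcal B$, so that $2\ell+5e=2D(0)$. At every time,
$$D(k)\le\ell+\frac{2e}{\sqrt{\pi_{\min}}}\le\frac{2\ell+5e}{2\sqrt{\pi_{\min}}}.$$
The claimed bound follows by induction. □

### 5.3 Consequences for the Two Policies

**Corollary 5.1.** *Let $R_0>1$, assume (5), and use the local rule. Then (6) and (7) hold at all times*

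*(a) for the static policy, with $\rho=b_0$, if $I(0)+\bar w<1/2$ and $b_0\in(0,b^*]$;*

*(b) for the dynamic policy, with $\rho=1-2I_{\rm dyn}-4\bar w$, if this number is positive.*

*Under their conditions on $\sigma$ and the weights, Theorems 5.1 and 5.2 therefore apply from the first round, however long the epidemic lasts.*

*Proof:* Case (a) was shown in the proof of Theorem 4.1(b). In case (b), condition (6) was shown in the proof of Theorem 4.2(b). Condition (7) follows from $(1-b_s(k))/2\le I_s(k)+\bar w\le I_{\rm dyn}+2\bar w$. □

### 5.4 Discussion of Homogeneity

As seen in Section 4.3, a sparse network cannot keep every regular agent safe if the infection is concentrated at will. It can still keep most agents safe and agree on a safe value.

**Proposition 5.2.** *Let $\mathcal G$ be undirected and regular. Assume neither (4) nor (5), and regard $\bar w>0$ as a design margin with $I(0)+\bar w<1/2$. Use the static policy with $b_0\in(0,b^*]$ and the local rule. Suppose that $\sigma<b_0$ and $\sigma^2\le\bar w^3/2$.*

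*Then, under the SIR model, at most $\bar wn$ regular agents lie outside $\mathcal B$ at any time, and eventually none does. All agents converge to a common point of $\mathcal B$.*

*Proof:* Here $\pi$ is uniform. Let $U(k)=\{i:y_i(k)>\max\mathcal B\}$, so that $U(0)=\varnothing$. Suppose that $\pi(U(k))\le\bar w/2$, and put $A=U(k)\cup\mathcal I(k)$.

If $i\in U(k+1)$, then $i$ retains a value above $\mathcal B$. Hence
$$P1_A(i)\ge\frac{F_i(k)+1}{n_i}>\frac{1-b_0}2\ge I(k)+\bar w\ge\pi(A)+\frac{\bar w}2.$$
Chebyshev's inequality and (1) give
$$\pi(U(k+1))\le\frac{4\sigma^2}{\bar w^2}\pi(A)(1-\pi(A))\le2\bar w\,\pi(A)(1-\pi(A))\le\frac{\bar w}2.$$
By induction, $\pi(U(k))\le\bar w/2$ for all $k$.

For $k\ge K$, we have $A=U(k)$, so $\pi(U(k+1))\le2\bar w\,\pi(U(k))$. As $2\bar w<1$, the set $U(k)$ is eventually empty. Values below $\mathcal B$ are treated in the same way. From then on, Proposition 4.1(b) applies with $\rho=b_0$. □

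## 6 Numerical Example

We evaluate the bounds for $\bar w=0.05$ and $b_0=b^*$, in the limit $\Delta T\to0$, $S(0)\to1$, $n\to\infty$. The last four columns give the required value of $d_{\min}/n$ to two decimals. A dash means that the theorem does not apply.

| $R_0$ | $b^*$ | Static, [1] | Theorem 4.1(a) | Dynamic, [1] | Theorem 4.2(a) |
|---|---|---|---|---|---|
| 1.5 | 0.85 | 0.65 | 0.58 | 0.93 | 0.55 |
| 3 | 0.63 | – | 0.68 | – | 0.55 |
| 5 | 0.47 | – | 0.76 | – | 0.69 |

For a sparse network, assume (5) and take $R_0=5$ and $b_0=0.47$. By (2), there are arbitrarily large $49$-regular graphs with $\sigma\le0.3<b_0^{3/2}$. Theorem 5.1 applies to them with pruning number $F=13$, although no undirected $49$-regular graph is $(2F+1)$-robust. At degree $400$, there are graphs with $\sigma\le41/401<b_0^{3/2}/3$, and Theorem 5.2 gives the rate $11/12$ for equal weights.

## 7 Conclusion

We have extended resilient consensus under SIR spreading on noncomplete graphs to every $R_0>1$, under explicit bounds on the initial infection and the heterogeneity. With local homogeneity, bounded degrees suffice. When pruning covers the infection in every neighborhood, the spectral threshold is $\rho$ for an infection that dies out. For adversaries that persist, it is asymptotically $2\rho^{3/2}$ as $\rho\to0$.

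These thresholds are sharp for Algorithm 3.1 in the worst case over directed graphs, and they are not necessary conditions for each individual graph. We have not determined the exact threshold against persistent adversaries for fixed $\rho$, nor the best constant in Theorem 5.2.

## References

[1] Y. Wang, H. Ishii, F. Bonnet, and X. Défago, "Resilient consensus for multi-agent systems under adversarial spreading processes," arXiv:2012.13757.

[2] Y. Wang, H. Ishii, F. Bonnet, and X. Défago, "Resilient consensus against mobile malicious agents," arXiv:2006.11711.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," *Proc. ACM PODC*, 2012.

[5] M. Stiebitz, "Decomposing graphs under degree constraints," *J. Graph Theory*, vol. 23, no. 3, 1996.

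[6] E. Moradi Shahrivar, M. Pirani, and S. Sundaram, "Robustness and algebraic connectivity of random interdependent networks," arXiv:1508.03650.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," *Proc. ICML*, 2025, arXiv:2410.10418.

[8] E. Mossel, J. Neeman, and O. Tamuz, "Majority dynamics and aggregation of information in social networks," arXiv:1207.0893.

[9] A. N. Zehmakan, "Opinion forming in Erdős–Rényi random graph and expanders," arXiv:1805.12172.

[10] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, no. 5, 1988.

[11] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. Roy. Soc. London A*, vol. 115, 1927.

[12] M. Alutto, L. Cianfanelli, G. Como, F. Fagnani, and F. Parise, "Behavioral-feedback SIR epidemic model: Analysis and control," arXiv:2509.12257.

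[13] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.
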